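\documentclass[letterpaper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sia}{sia}
\DeclareMathOperator{\sar}{sar}
\DeclareMathOperator{\scr}{scr}
\DeclareMathOperator{\pc}{pc}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\off}{\mathrm{off}}

\title{\LARGE\bf Shortest SIA Products of Stochastic Matrices:\\ Near-Quadratic Hardness of Approximation\\ and a Nearly Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SIA-index of a set of $n\times n$ stochastic matrices is the least length of a product whose powers converge to a rank-one matrix. Chevalier, Gusev, Hendrickx and Jungers proved that it is hard to approximate within a logarithmic factor, and asked for the best ratio attainable in polynomial time.

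We prove that, for every $\varepsilon>0$, it is NP-hard to approximate the SIA-index within a factor $n^{2-\varepsilon}$, even for two $(0,1)$-matrices with irreducible sum. We also prove that a polynomial-time greedy algorithm attains the ratio $n^2(1+\ln n)$ on every set for which the index is defined. Unless $\mathrm{P}=\mathrm{NP}$, the optimal exponent is therefore $2$, while it is $1$ for the positive-column, scrambling and Sarymsakov indices. Under the Exponential Time Hypothesis, our bounds determine the best ratio up to a polylogarithmic factor. The reduction starts from 3-SAT and does not use the PCP theorem.
\end{abstract}

\section{Introduction}

Following Wolfowitz~\cite{Wolf}, a stochastic matrix $P$ is called \emph{SIA} (stochastic, indecomposable, aperiodic) when $P^t$ tends to a matrix with identical rows. For a Markov chain, this says that the initial state is forgotten. For a group of agents that repeatedly average their values, it says that the agents reach consensus.

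Suppose now that a controller selects the matrix in the update
\[
x(t+1)=P(t)\,x(t)
\]
from a finite set $\mathcal S$ of $n\times n$ stochastic matrices. A periodic selection leads to consensus from every initial condition exactly when the product over one period is SIA. Chevalier, Gusev, Hendrickx and Jungers~\cite{CGHJ} call $\mathcal S$ an \emph{SIA set} if it has such a product, and define its \emph{SIA-index} $\sia(\mathcal S)$ as the least length of one. Thus $\sia(\mathcal S)$ is the period of the simplest periodic controller. When the matrices have entries $0$ and $1$, the set is a finite automaton, and $\sia(\mathcal S)$ is the length of the shortest word some power of which is a reset word. Such words also underlie the construction of short reset words for random automata by Chapuy and Perarnau~\cite{CP}.

SIA sets can be recognized in polynomial time, but the SIA-index is NP-hard to approximate within a logarithmic factor~\cite{CGHJ}. The conclusion of~\cite{CGHJ} poses the problem of finding the best polynomial-time approximation ratio.

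There were two reasons to expect a linear answer. First, it is conjectured in~\cite{CGHJ} that the index never exceeds $2n$, which would make the ratio $2n$ trivial. Second, the answer is essentially linear for the \emph{reset threshold}, the length of the shortest reset word. For that quantity, Eppstein~\cite{Epp} proved NP-hardness, Berlinkov~\cite{Ber1} excluded constant ratios, and Gerbush and Heeringa~\cite{GH} gave a logarithmic lower bound and a linear upper bound. Gawrychowski and Straszak~\cite{GS} then proved NP-hardness of the ratio $n^{1-\varepsilon}$ using probabilistically checkable proofs. Their method is the one proposed in~\cite{CGHJ} for determining the ratio for the SIA-index.

\medskip
\textbf{Our contribution.}
We show that, unless $\mathrm P=\mathrm{NP}$, the optimal exponent is $2$. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish between
\[
\sia(\mathcal S)\le n^{\varepsilon}\qquad\text{and}\qquad \sia(\mathcal S)\ge n^{2-\varepsilon},
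\]
even if $\mathcal S$ is an SIA set of two $(0,1)$-matrices with irreducible sum (Theorem~\ref{thm:np}). In the other direction, a greedy algorithm finds an SIA product of length at most $n^2(1+\ln n)\sia(\mathcal S)$ in every SIA set (Theorem~\ref{thm:alg}). Under the Exponential Time Hypothesis, the ratio $n^2/(\log n)^{21}$ cannot be attained in polynomial time (Theorem~\ref{thm:eth}). We have not tried to optimize the power of the logarithm.

The same algorithm approximates the three other indices of~\cite{CGHJ} within $O(n\log n)$. So, unless $\mathrm P=\mathrm{NP}$, the SIA-index is strictly the hardest of the four to approximate. As the displayed gap implies, our instances also violate the conjectured bound $2n$.

\medskip
The main difficulty is that a large reset threshold does not force a large SIA-index. A word that eliminates one state can often be arranged to move the next state into position, and repeating it then eliminates all of them. The reduction has to allow this for satisfiable formulas and prevent it for unsatisfiable ones. It combines two mechanisms acting on tokens that travel around circles with $4N$ cells, where $N$ is much larger than the number $m$ of clauses.

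The first mechanism is a bottleneck. To be eliminated, a token must travel half of its circle and pass a clause test at every step. If the formula is satisfiable, all tokens can do so together. Otherwise fewer than $m^3$ out of $N$ chosen tokens are eliminated in any $N$ steps. The second mechanism makes repetition useless. If the formula is unsatisfiable, every word of length at most $N^2$ has a power, with exponent $O(\log N)$, that produces no net motion on one of the circles. Here it matters that products contain no inverses: the number of steps is a positive integer, so it is nonzero modulo some small prime.

The reductions of~\cite{Epp,GS} also use clause tests that lead to a sink. The results closest to the second mechanism that we know of are the NP-completeness theorems for finding a fixed-point-free element, or an element of a given cycle type, in a permutation group~\cite{CW,LR}. Other borrowed tools are credited where they are used.

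\medskip
\textbf{Paper Organization.}
Section~\ref{sec:classes} recalls the matrix classes (Subsection~\ref{sec:def}) and analyzes the greedy algorithm (Subsection~\ref{sec:alg}). Section~\ref{sec:hard} is devoted to hardness. We construct an automaton from a formula in Subsection~\ref{sec:constr}, bound its SIA-index in Subsection~\ref{sec:bounds}, pass to two matrices in Subsection~\ref{sec:two}, and derive the complexity results in Subsection~\ref{sec:complexity}.

\section{Matrix Classes and Approximation of their Indices}
\label{sec:classes}

\subsection{Definition of the Classes and Indices}
\label{sec:def}

Throughout, $n\ge 2$ and $\log$ denotes the logarithm in base $2$. The graph of a stochastic matrix $P$ has an arc from $i$ to $j$ when $P_{ij}>0$. For a set $I$ of nodes, $F_P(I)$ is the set of their out-neighbors. Two rows \emph{meet} if they are both positive in some column.

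\begin{definition}[Matrix classes]
A stochastic matrix $P$ is \emph{positive-column} if one of its columns is positive, and \emph{scrambling} if any two of its rows meet. It is \emph{Sarymsakov} if, for all disjoint nonempty sets $I,J$ such that $F_P(I)$ and $F_P(J)$ are disjoint,
\[
|F_P(I)|+|F_P(J)|>|I|+|J|.
\]
It is an \emph{automaton matrix} if all its entries are $0$ or $1$.
\end{definition}

We use the following known facts.

\begin{prop}[{\cite[Section 2]{CGHJ}}]\label{prop:known}
For $n\times n$ stochastic matrices:
\begin{enumerate}[(i)]
\item positive-column $\Rightarrow$ scrambling $\Rightarrow$ Sarymsakov $\Rightarrow$ SIA;
\item a matrix is SIA if and only if one of its powers is positive-column;
\item a Sarymsakov automaton matrix is positive-column;
\item if $P$ is an SIA automaton matrix, then $P^{n-1}$ is positive-column.
\end{enumerate}
\end{prop}

An SIA set therefore has products in all four classes. Their least lengths are denoted by $\pc(\mathcal S)$, $\scr(\mathcal S)$, $\sar(\mathcal S)$ and $\sia(\mathcal S)$.

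\begin{definition}[Approximation]
An algorithm \emph{approximates an index within} $\rho(n)$ if, on every SIA set of sufficiently large dimension $n$ whose index is $\ell$, it outputs a number between $\ell$ and $\rho(n)\ell$. The \emph{approximation exponent} of the index is the infimum of the $\theta$ for which some polynomial-time algorithm approximates it within $n^\theta$.
\end{definition}

Our lower bounds hold for algorithms that output only a number. Our upper bounds come with a product.

\subsection{A Greedy Algorithm}
\label{sec:alg}

We use Eppstein's algorithm~\cite{Epp} in its natural form for stochastic matrices; see~\cite{CHJ} for the connection between the two settings. Start with $I=\{1,\dots,n\}$ and the empty product $U$. While $|I|\ge2$, do the following.
\begin{enumerate}
\item Find a shortest product $V$ of matrices from $\mathcal S$ in which two distinct rows $i,j\in I$ meet.
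\item Replace $i$ and $j$ by one column in which both rows of $V$ are positive. Replace every other element of $I$ by any column in which its row of $V$ is positive.
\item Replace $U$ by $UV$.
\end{enumerate}
Step~1 is a breadth-first search on pairs of nodes, with an arc from $(i,j)$ to $(i',j')$ whenever $A_{ii'}A_{jj'}>0$ for some $A\in\mathcal S$. It succeeds if $\mathcal S$ is an SIA set. The size of $I$ decreases in each round, and every row of $U$ always has a positive entry in a column from $I$. Hence the algorithm returns a positive-column product in polynomial time.

Two prescribed rows of an SIA matrix may meet only in a power of order $n^2$. The next lemma shows that among many rows, some two meet much earlier. Part~(i) adapts the classical argument with a cycle used to bound exponents and scrambling indices~\cite{DM,AK}.

\begin{lem}\label{lem:meet}
Let $P$ be an $n\times n$ stochastic matrix and let $I$ be a set of $k\ge2$ indices. Two distinct rows of $P^t$ with indices in $I$ meet for some $t$ that is at most
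\begin{enumerate}[(i)]
\item $n(n-1)/(k-1)$ if $P$ is SIA;
\item $2n/k$ if $P$ is Sarymsakov.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Some column $r$ is positive in a power of $P$, and hence in all later powers. In the graph of $P$, the node $r$ is thus reachable from every node and lies on a cycle $\Gamma$, of length $g\le n$. From each $i\in I$ there is a walk of length exactly $n-g$ to a node $f(i)$ of $\Gamma$: take a shortest path to $\Gamma$ and continue along $\Gamma$.

Let $R_s(i)$ be the set of endpoints of the walks of length $sg$ that start at $f(i)$. Since such a walk can be preceded by a turn around $\Gamma$, we have $R_s(i)\subseteq R_{s+1}(i)$. If equality holds for some $s$, the sequence is constant from there on, and so $r\in R_s(i)$. Consequently $r\notin R_s(i)$ implies $|R_s(i)|\ge s+1$.

If the sets $R_s(i)$, $i\in I$, are pairwise disjoint, at most one of them contains $r$, so $(k-1)(s+1)+1\le n$. This inequality fails for $s=\lfloor (n-1)/(k-1)\rfloor\ge1$. Two of the rows therefore meet in $P^t$ for $t=n-g+sg\le sn$.

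(ii) Put $R_t(i)=F_{P^t}(\{i\})$. If the sets $R_{t+1}(i)$, $i\in I$, are pairwise disjoint, then so are the sets $R_t(i)$, and for $i\ne j$ we have
\[
|R_{t+1}(i)|+|R_{t+1}(j)|\ge |R_t(i)|+|R_t(j)|+1 .
\]
Summing over all pairs shows that $\sum_{i\in I}|R_t(i)|$ grows by at least $k/2$ in this step. Disjointness at time $t$ thus implies $k+tk/2\le n$, which fails for $t=\lfloor 2n/k\rfloor$.
\end{proof}

\begin{thm}\label{thm:alg}
Given an SIA set $\mathcal S$ of $n\times n$ matrices, the greedy algorithm returns in polynomial time a positive-column product whose length $L$ satisfies
\[
L\le n^2(1+\ln n)\sia(\mathcal S),\qquad L\le (2n\ln n)\sar(\mathcal S),\qquad L\le (n-1)\scr(\mathcal S).
\]
If $\mathcal S$ consists of automaton matrices, then also $L\le(n-1)^2\sia(\mathcal S)$.
\end{thm}

\begin{proof}
For each $k\in\{2,\dots,n\}$, at most one round starts with $|I|=k$. By Lemma~\ref{lem:meet}(i), applied to a shortest SIA product, that round adds at most $n(n-1)\sia(\mathcal S)/(k-1)$ matrices. Summing over $k$ gives the first bound. The second follows in the same way from Lemma~\ref{lem:meet}(ii). Finally, each round adds at most $\scr(\mathcal S)$ matrices, and for automaton matrices it adds at most $(n-1)\sia(\mathcal S)$ by Proposition~\ref{prop:known}(iv).
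\end{proof}

\section{Hardness of Approximating the SIA-index}
\label{sec:hard}

In this section all matrices are automaton matrices, and we use the language of automata. Row indices are \emph{states}, matrices are \emph{letters}, and the letter $A$ sends $i$ to the unique $j$ with $A_{ij}=1$. Products are \emph{words}, read from left to right. We write $|w|_\sigma$ for the number of occurrences of the letter $\sigma$ in $w$. A \emph{token} is a marker placed on a state and moved by the letters.

By Proposition~\ref{prop:known}(ii), a word is SIA if and only if one of its powers acts as a constant map. As noted in~\cite{CGHJ}, cyclic shifts of an SIA word are SIA; this follows from $(vu)^{t+1}=v(uv)^tu$. A \emph{sink} is a state fixed by all letters, and a token that reaches it is \emph{absorbed}. In an automaton with a sink, a word is SIA if and only if repeating it eventually absorbs every token.

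\subsection{The Construction}
\label{sec:constr}

We say that a 3-CNF formula $\varphi$ is in \emph{standard form of size $m$} if $m\ge4$ is a power of two, $\varphi$ has $m$ variables $X_1,\dots,X_m$ and $m$ clauses, and each clause consists of three literals on distinct variables. Any 3-CNF formula can be turned into an equisatisfiable one in standard form, with $m$ linear in the original number of clauses. One pads short clauses in the usual way, and then repeats clauses and adds unused variables. We index the clauses by the field with $m$ elements and write them as $C_a$, $a\in\F_m$.

Fix such a formula and an integer $d\ge4$, and put
\[
N=m^d-1 .
\]
Let $Q\ge5$ be the least prime for which the set $\Pi$ of primes in $[5,Q]$ has product greater than $N^2$. Chebyshev's estimate $\prod_{p\le x}p=2^{\Theta(x)}$ gives $Q=O(\log N)$. Put $W=3Q$. We write $\Z_k$ for the integers modulo $k$.

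\subsubsection{Placing the clauses}

We first arrange the clauses around a cycle so that every large set of positions, suitably rotated, sees all of them. The arrangement is a maximal-length linear recurring sequence, and the proof is the pairwise independence argument of Chor and Goldreich~\cite{CG}.

\begin{lem}\label{lem:cover}
In time polynomial in $N$, one can compute a map $c:\Z_N\to\F_m$ with the following property. For every $Z\subseteq\Z_N$ with $|Z|\ge m^3$, there is $\tau\in\Z_N$ such that $c(Z+\tau)=\F_m$.
\end{lem}

\begin{proof}
Let $\omega$ generate the multiplicative group of $\F_{m^d}$, let $\Tr:\F_{m^d}\to\F_m$ be the trace, and put $c(z)=\Tr(\omega^z)$. The field has $N+1$ elements, so it and $\omega$ can be found by exhaustive search.

A one-dimensional $\F_m$-subspace has $m-1$ nonzero elements. Hence $Z$ has a subset $Z'$ of size $m^2$ such that the elements $\omega^z$, $z\in Z'$, are pairwise linearly independent over $\F_m$. Choose $\xi\in\F_{m^d}$ uniformly at random. Since the trace form is nondegenerate, the random variables $\Tr(\omega^z\xi)$, $z\in Z'$, are uniform on $\F_m$ and pairwise independent.

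The number of these variables that take a given value $a$ has mean $m$ and variance $m-1$. By Chebyshev's inequality, it is zero with probability at most $(m-1)/m^2$. Summing over the $m$ values of $a$ gives less than $1$, so for some $\xi$ all values occur. This $\xi$ is nonzero, and we define $\tau$ by $\xi=\omega^\tau$.
\end{proof}

A \emph{position} is an element $z\in\Z_{4NW}$. Its \emph{cell} is $\kappa(z)=\lfloor z/W\rfloor\in\Z_{4N}$. The \emph{test} of a cell $k$ is the clause $C_{c(k\bmod N)}$.

\subsubsection{States and transitions}

The automaton $\mathcal A_\varphi$ has $m+1$ letters $x_1,\dots,x_m,\#$. It has a sink and one \emph{component} for each pair $(q,a)\in\Pi\times\F_m$. The states of this component are the triples $(y,z,\mu)$ with
\[
y\in\Z_q^3,\qquad z\in\Z_{4NW},\qquad \mu=\off\ \text{ or }\ \mu\subseteq\{1,2,3\}.
\]
The total number $n_0$ of states therefore satisfies
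\begin{equation}\label{eq:size}
N\le n_0=1+36\,mNW\sum_{q\in\Pi}q^3\le 1+108\,mNQ^5 .
\end{equation}
A token leaves its component only to enter the sink. Two clauses are relevant to it: the clause $C_a$ of its component governs its motion, and the test of its current cell governs its memory $\mu$.

Fix a component $(q,a)$ and write $C_a=L_1\vee L_2\vee L_3$. For a word $w$, define $\lambda(w)\in\Z_q^3$ by
\begin{equation}\label{eq:lambda}
\lambda_j(w)=
\begin{cases}
|w|_{x_i}-|w|_\# & \text{if } L_j=X_i,\\
|w|_{x_i} & \text{if } L_j=\neg X_i .
\end{cases}
\end{equation}
Note that $\lambda(uv)=\lambda(u)+\lambda(v)$. Define $\psi:\Z_q\to\Z$ by $\psi(0)=1-q$ and $\psi(r)=1$ for $r\ne0$, and put $\Psi(y)=\psi(y_1)+\psi(y_2)+\psi(y_3)$. Then
\begin{equation}\label{eq:psi}
\sum_{r\in\Z_q}\psi(r)=0,\qquad \psi(r)\equiv1\pmod q\ \text{ for all } r,\qquad |\Psi(y)|<W .
\end{equation}

\emph{The letter $x_i$} sends $(y,z,\mu)$ to $(y+\lambda(x_i),z,\mu')$. If $\mu\ne\off$ and the $j$th literal of the test of $\kappa(z)$ is $X_i$ or $\neg X_i$, then $\mu'=\mu\cup\{j\}$. In all other cases $\mu'=\mu$.

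\emph{The letter $\#$} evaluates the test and moves the token. Say that $(y,z,\mu)$ \emph{passes} if $\mu\ne\off$ and the test of $\kappa(z)$ has a positive literal whose index is in $\mu$ or a negative literal whose index is not in $\mu$. Put
\[
y'=y+\lambda(\#),\qquad z'=z+\Psi(y).
\]
Then $\#$ sends $(y,z,\mu)$ to
\begin{equation}\label{eq:rule}
\begin{cases}
(y',z',\emptyset) & \text{if } \kappa(z')=0,\\
\text{the sink} & \text{if } \kappa(z')=2N \text{ and the state passes},\\
(y',z',\emptyset) & \text{if } \kappa(z')\notin\{0,2N\} \text{ and the state passes},\\
(y',z',\off) & \text{otherwise.}
\end{cases}
\end{equation}

\begin{definition}[Blocks]
A \emph{block} is a word $u\#$ in which $u$ does not contain $\#$. Its \emph{assignment} makes $X_i$ true if and only if $x_i$ occurs in $u$. A block \emph{satisfies} a clause if its assignment does.
\end{definition}

After a block, a token that has not been absorbed is either \emph{armed} ($\mu=\emptyset$) or \emph{unarmed} ($\mu=\off$). During the next block, its position changes only at the final $\#$. It passes at that $\#$ if and only if it was armed and the block satisfies the test of its cell.

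\subsubsection{The motion of a token}

Until absorption, $y$ and $z$ evolve independently of $\mu$, and the increments of $z$ do not depend on $z$. In a fixed component, we can therefore define the \emph{displacement} caused by a word $w$ from the initial value $y$ as the integer
\[
\Delta(y,w)=\sum_{p}\Psi\bigl(y+\lambda(p)\bigr),
\]
where $p$ ranges over the words such that $p\#$ is a prefix of $w$. Unless it absorbs the token, $w$ changes $(y,z)$ to $(y+\lambda(w),\,z+\Delta(y,w))$. Observe that $\lambda(w^q)=0$ for every $w$.

\begin{lem}\label{lem:motion}
In the component $(q,a)$, the following hold for every $y\in\Z_q^3$.
\begin{enumerate}[(i)]
\item If all three coordinates of $\lambda(w)$ are nonzero, then $\Delta(y,w^q)=0$.
\item If $w$ is a block without repeated letters that satisfies $C_a$, then $\Delta(y,w^q)\neq0$.
\end{enumerate}
\end{lem}

\begin{proof}
With $p$ ranging over the words such that $p\#$ is a prefix of $w$, we have
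\[
\Delta(y,w^q)=\sum_p\ \sum_{j=1}^3\ \sum_{r=0}^{q-1}\psi\bigl(y_j+\lambda_j(p)+r\lambda_j(w)\bigr).
\]
If $\lambda_j(w)\ne0$, the argument of $\psi$ runs through $\Z_q$ because $q$ is prime, and the innermost sum vanishes by~\eqref{eq:psi}. This proves~(i).

If $\lambda_j(w)=0$, the innermost sum equals $q\,\psi(y_j+\lambda_j(p))$. In case~(ii) there is a single $p$, and by~\eqref{eq:lambda}, $\lambda_j(w)$ is $0$ when $L_j$ is true and $\pm1$ when $L_j$ is false. By~\eqref{eq:psi}, the integer $\Delta(y,w^q)/q$ is then congruent modulo $q$ to the number of true literals of $C_a$. This number is $1$, $2$ or $3$, and $q\ge5$.
\end{proof}

\subsection{Bounds on the SIA-index of the Construction}
\label{sec:bounds}

\subsubsection{Upper bound}

\begin{prop}\label{prop:yes}
The automaton $\mathcal A_\varphi$ is an SIA set for every $\varphi$. If $\varphi$ is satisfiable, then $\sia(\mathcal A_\varphi)\le m+1$.
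\end{prop}

\begin{proof}
\emph{Claim: a token is eventually absorbed by an infinite sequence of blocks, provided that each block satisfies the test of the token's current cell and the total displacement is unbounded.}

Suppose that it is not absorbed. Regard its position as an integer $z$, without reduction modulo $4NW$. The integer $\lfloor z/W\rfloor$ is unbounded and, by~\eqref{eq:psi}, changes by at most $1$ in each block. So the token ends a block in each cell infinitely often. It becomes armed when it ends a block in cell $0$. From then on it passes in every block, and it is absorbed when it reaches cell $2N$. This contradiction proves the claim.

Let $\varphi$ be satisfiable. Let $w$ be the block that lists once each variable that is true in a satisfying assignment, so that $|w|\le m+1$. This block satisfies all tests. In any component $(q,a)$ we have $\Delta(y,w^{kq})=k\,\Delta(y,w^q)$, which is unbounded in $k$ by Lemma~\ref{lem:motion}(ii). By the claim, $w$ is SIA.

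Now let $\varphi$ be arbitrary, and consider one token in a component $(q,a)$. Let $X_i$ be the variable of the first literal of $C_a$. We choose each block according to the current state of the token. The test of its cell has a literal on a variable $X_{i'}\ne X_i$. Write $x_{i'}$ if this literal is positive, and nothing if it is negative. Then write as many letters $x_i$ as are needed to make $y_1=0$, and then $\#$. This block satisfies the test, and its displacement is at most $3-q<0$. By the claim, the token is absorbed. Absorbing the tokens one after another yields a word that sends every state to the sink.
\end{proof}

\subsubsection{Lower bound}

Fix a component $(q,a)$. For $0\le i<N$, let \emph{token $i$} start at the state $(y,z,\mu)=(0,iW,\off)$ of this component. Apply a finite or infinite sequence of blocks $B_1,B_2,\dots$, and let \emph{time} $t$ be the moment after $t$ blocks. Put
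\[
h(t)=\bigl\lfloor \Delta(0,B_1\cdots B_t)/W\bigr\rfloor\in\Z,\qquad \kappa_i(t)=\bigl(i+h(t)\bigr)\bmod 4N .
\]
Until it is absorbed, token $i$ is in cell $\kappa_i(t)$ at time $t$. By~\eqref{eq:psi},
\begin{equation}\label{eq:step}
|h(t+1)-h(t)|\le1 .
\end{equation}

\begin{definition}[Runs]
A \emph{run} of token $i$ is a pair of times $(b,e)$ with $1\le b<e$ such that
\begin{itemize}
\item $\kappa_i(b)=0$, $\kappa_i(e)=2N$, and $\kappa_i(t)\ne0$ for $b<t\le e$;
\item $B_{t+1}$ satisfies the test of $\kappa_i(t)$ for $b\le t<e$.
\end{itemize}
\end{definition}

This definition refers only to the blocks and to the function $\kappa_i$, which is defined even after absorption.

\begin{lem}\label{lem:run}
Token $i$ is absorbed by time $T$ if and only if it has a run $(b,e)$ with $e\le T$.
\end{lem}

\begin{proof}
Let $(b,e)$ be a run. If the token has not been absorbed by time $b$, it is armed at that time. It then passes in each following block of the run until it is absorbed, which happens at time $e$ at the latest.

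Conversely, suppose that the block $B_e$ absorbs the token. Then $\kappa_i(e)=2N$, the token is armed at time $e-1$, and $B_e$ satisfies the test of $\kappa_i(e-1)$. We go backwards in time. By~\eqref{eq:rule}, if the token is armed at a time $t\ge1$ with $\kappa_i(t)\ne0$, then it was armed at time $t-1$ and $B_t$ satisfies the test of $\kappa_i(t-1)$. Since the token is unarmed at time $0$, this descent stops at a time $b\ge1$ with $\kappa_i(b)=0$. The pair $(b,e)$ is a run.
\end{proof}

The next lemma is the bottleneck.

\begin{lem}\label{lem:rate}
Let $\varphi$ be unsatisfiable. If the tokens $0,\dots,N-1$ are all absorbed by time $T$, then $T\ge N^2/m^3$.
\end{lem}

\begin{proof}
For each token $i$, choose a run $(b_i,e_i)$ with $e_i\le T$. Since $h(e_i)-h(b_i)\equiv 2N\pmod{4N}$, inequality~\eqref{eq:step} gives
\begin{equation}\label{eq:long}
e_i-b_i\ge|h(e_i)-h(b_i)|\ge2N .
\end{equation}

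\emph{Claim: for any $N$ consecutive times, fewer than $m^3$ tokens have $e_i$ among these times.}

Suppose that the set $Z$ of these tokens has at least $m^3$ elements. Let $f=\min_{i\in Z}e_i-1$, and choose $j\in Z$ with $b_j$ maximal. We have $0<e_j-f\le N$. Hence~\eqref{eq:step} and~\eqref{eq:long} give
\[
b_j<f\qquad\text{and}\qquad |h(f)-h(b_j)|\ge N .
\]
By~\eqref{eq:step}, the values $h(t)$ with $b_j\le t\le f$ cover all residues modulo $N$. Regard $Z$ as a subset of $\Z_N$, take $\tau$ from Lemma~\ref{lem:cover}, and choose such a time $t$ with $h(t)\equiv\tau\pmod N$.

For every $i\in Z$ we have $b_i\le t<e_i$. So $B_{t+1}$ satisfies the test of $\kappa_i(t)$, which is $C_{c(i+\tau)}$. As $i$ ranges over $Z$, these are all the clauses of $\varphi$. This contradicts unsatisfiability and proves the claim.

By~\eqref{eq:long}, every $e_i$ exceeds $N$. It therefore lies in an interval $(kN,(k+1)N]$ with $k$ an integer and $1\le k<T/N$. The claim now gives $N\le m^3T/N$.
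\end{proof}

So far we have bounded only the length of reset words. Lemma~\ref{lem:motion}(i) transfers the bound to SIA words.

\begin{prop}\label{prop:no}
If $\varphi$ is unsatisfiable, then $\sia(\mathcal A_\varphi)\ge N^2/(2Qm^3)$.
\end{prop}

\begin{proof}
Let $w$ be an SIA word and let $T=|w|_\#$. Only $\#$ can absorb a token, so $T\ge1$. After a cyclic shift, we may assume that $w$ ends with $\#$ and thus consists of $T$ blocks. If $T>N^2$, we are done. Otherwise $T$ is smaller than the product of the primes in $\Pi$, and some $q\in\Pi$ does not divide $T$.

Define an assignment by making $X_i$ true if and only if $|w|_{x_i}\equiv T\pmod q$. Some clause $C_a=L_1\vee L_2\vee L_3$ is false under this assignment. Consider the component $(q,a)$.
\begin{itemize}
\item If $L_j=X_i$, then $X_i$ is false, so $\lambda_j(w)=|w|_{x_i}-T\ne0$ in $\Z_q$.
\item If $L_j=\neg X_i$, then $X_i$ is true, so $\lambda_j(w)=|w|_{x_i}=T\ne0$ in $\Z_q$.
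\end{itemize}
Lemma~\ref{lem:motion}(i) gives $\Delta(0,w^q)=0$, and we also have $\lambda(w^q)=0$.

Apply the infinite word $www\cdots$ to the tokens $0,\dots,N-1$ of this component. By the preceding equalities, the functions $\kappa_i$ have period $qT$, and so does the sequence of blocks. Since $w$ is SIA, each token $i$ is absorbed and has a run $(b,e)$. Since $\kappa_i(b+qT)=0$, the definition of a run forces $e<b+qT$. Subtract from $b$ and $e$ the multiple of $qT$ that brings $b$ into $\{1,\dots,qT\}$. By periodicity the result is again a run, and it ends before time $2qT$.

By Lemma~\ref{lem:run}, all $N$ tokens are absorbed by time $2qT$. Lemma~\ref{lem:rate} gives $2qT\ge N^2/m^3$, and therefore $|w|\ge T\ge N^2/(2Qm^3)$.
\end{proof}

\subsection{From Many Matrices to an Irreducible Pair}
\label{sec:two}

Call a set of matrices \emph{irreducible} if the sum of its matrices is irreducible. For an automaton, this means that it is strongly connected. Reductions to two letters and to strongly connected automata are known for reset thresholds~\cite{Ber2,RS}. We need a version for the SIA-index.

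\begin{lem}\label{lem:pair}
Let $\mathcal A$ be an automaton with $r$ letters and $n_0\ge2$ states that has a sink and is an SIA set. One can construct in polynomial time an irreducible SIA set $\mathcal B$ of two automaton matrices of dimension $(4n_0-3)(r+2)$ such that
\[
\sia(\mathcal A)\le\sia(\mathcal B)\le(r+2)\sia(\mathcal A).
\]
\end{lem}

\begin{proof}
We first build a strongly connected automaton $\mathcal A'$ with the same index. Take two copies of $\mathcal A$ and identify their sinks to a single state $o_0$. List the other states as $s_1,\dots,s_p$, where $p=2(n_0-1)$. Add states $o_1,\dots,o_p$, which all the old letters send to $o_0$. Add two letters $\alpha$ and $\beta$ that fix every $s_j$. The letter $\alpha$ permutes $o_0,\dots,o_p$ cyclically. The letter $\beta$ fixes $o_0$ and sends $o_j$ to $s_j$ for $j\ge1$. Every state can be sent to $o_0$, and every state can be reached from $o_0$, so $\mathcal A'$ is strongly connected. It has $4n_0-3$ states.

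An SIA word of $\mathcal A$ remains SIA in $\mathcal A'$. Conversely, let $w$ be a word of $\mathcal A'$, and let $\bar w$ be obtained from it by deleting $\alpha$ and $\beta$. If $\bar w$ is empty or is not SIA in $\mathcal A$, some token of $\mathcal A$ is never absorbed when $\bar w$ is repeated. Its two copies then stay in different copies of $\mathcal A$ when $w$ is repeated, so $w$ is not SIA. Hence $\sia(\mathcal A')=\sia(\mathcal A)$.

Index the letters of $\mathcal A'$ as $\sigma_j$, $j\in\Z_{r+2}$. The states of $\mathcal B$ are the pairs $(s,j)$, where $s$ is a state of $\mathcal A'$ and $j\in\Z_{r+2}$. Its letters $\mathtt0$ and $\mathtt1$ act by
\[
(s,j)\cdot\mathtt0=(s,j+1),\qquad (s,j)\cdot\mathtt1=(s\cdot\sigma_j,\,0).
\]
The word $\mathtt0^{j_1}\mathtt1\cdots\mathtt0^{j_\ell}\mathtt1$, with $\ell\ge1$, sends all states into the layer $j=0$ and acts on that layer as $\sigma_{j_1}\cdots\sigma_{j_\ell}$. It follows that $\mathcal B$ is strongly connected, and that one of these two words is SIA if and only if the other is. Taking exponents at most $r+1$ gives the upper bound. For the lower bound, note that $\mathtt0$ is a permutation. Every SIA word of $\mathcal B$ therefore contains $\mathtt1$ and has a cyclic shift of the above form.
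\end{proof}

\subsection{Complexity Results}
\label{sec:complexity}

The following proposition summarizes the reduction.

\begin{prop}\label{prop:gap}
There is an absolute constant $K$ with the following property. Given a formula $\varphi$ in standard form of size $m$ and an integer $d\ge4$, one can construct, in time polynomial in $m^d$, an irreducible SIA set $\mathcal B$ of two automaton matrices of dimension $n\ge m^d-1$ such that
\begin{itemize}
\item if $\varphi$ is satisfiable, then $\sia(\mathcal B)\le4m^2$;
\item if $\varphi$ is unsatisfiable, then $\sia(\mathcal B)\ge n^2/\bigl(Km^7(\log n)^{11}\bigr)$.
\end{itemize}
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:pair} to $\mathcal A_\varphi$, with $r=m+1$. By~\eqref{eq:size} and $Q=O(\log N)$, the dimension satisfies $n\ge N$ and $n=O(m^2N(\log N)^5)$. The construction thus takes time polynomial in $N$. If $\varphi$ is satisfiable, Proposition~\ref{prop:yes} gives $\sia(\mathcal B)\le(m+3)(m+1)\le4m^2$. Otherwise, Proposition~\ref{prop:no} gives
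\[
\sia(\mathcal B)\ge\frac{N^2}{2Qm^3}=\Omega\Bigl(\frac{n^2}{m^7(\log n)^{11}}\Bigr).
\]
All implied constants are absolute.
\end{proof}

For a fixed unsatisfiable formula and large $d$, the set $\mathcal B$ has index greater than $2n$. So Conjecture~1 of~\cite{CGHJ} fails, independently of any complexity assumption. Fixing $d$ and varying the formula instead gives our main result.

\begin{thm}\label{thm:np}
Let $\varepsilon\in(0,1)$. Given an irreducible SIA set $\mathcal S$ of two $n\times n$ automaton matrices, it is NP-hard to distinguish the case $\sia(\mathcal S)\le n^\varepsilon$ from the case $\sia(\mathcal S)\ge n^{2-\varepsilon}$. Consequently, for every $\varepsilon>0$, it is NP-hard to approximate the SIA-index of such sets within $n^{2-\varepsilon}$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:gap} with the constant $d=\lceil 8/\varepsilon\rceil$. This is a polynomial-time reduction from 3-SAT. Since $m\le(n+1)^{\varepsilon/8}$, both $4m^2$ and $Km^7(\log n)^{11}$ are at most $n^\varepsilon$ once $m$, and hence $n$, is large enough. We can ensure this by padding the formula. This proves the first statement. The second follows by applying the first with $\varepsilon/3$ in place of $\varepsilon$.
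\end{proof}

The Exponential Time Hypothesis states that, for some $\delta>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{\delta v})$. By the sparsification lemma~\cite{IPZ}, it implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$.

\begin{thm}\label{thm:eth}
Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates the SIA-index within $n^2/(\log n)^{21}$, even on irreducible SIA sets of two automaton matrices.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:gap} with $d=\lceil m^{0.95}\rceil$. The dimension and the construction time are $m^{O(d)}=2^{o(m)}$. Since $n\ge m^d-1\ge2^d$, we have $\log n\ge m^{0.95}$, and so $m^9\le(\log n)^{9.5}$. The ratio between the bounds in the two cases of the proposition is
\[
\frac{n^2}{4Km^9(\log n)^{11}}\ \ge\ \frac{n^2}{4K(\log n)^{20.5}},
\]
which exceeds $n^2/(\log n)^{21}$ for large $m$. An algorithm as in the statement would therefore decide 3-SAT in time $2^{o(m)}$.
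\end{proof}

\begin{corollary}
If $\mathrm P\ne\mathrm{NP}$, the approximation exponent of the SIA-index is $2$, and the approximation exponents of the Sarymsakov, scrambling and positive-column indices are $1$. This holds both for arbitrary stochastic matrices and for automaton matrices.
\end{corollary}

\begin{proof}
The product returned by the greedy algorithm belongs to all four classes, and $\scr(\mathcal S)\le\pc(\mathcal S)$. So Theorem~\ref{thm:alg} gives all the upper bounds. Theorem~\ref{thm:np} gives the lower bound for the SIA-index. For automaton matrices, the three other indices equal the reset threshold by Proposition~\ref{prop:known}, and approximating the reset threshold within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$~\cite{GS}.
\end{proof}

\section*{Conclusion}

Assuming $\mathrm P\ne\mathrm{NP}$, we have shown that the approximation exponent of the SIA-index is $2$. Under the Exponential Time Hypothesis, the best polynomial-time ratio lies between $n^2/(\log n)^{21}$ and $n^2(1+\ln n)$. Under that hypothesis, the approximation problem of~\cite{CGHJ} is thus solved up to a polylogarithmic factor. If the \v{C}ern\'y conjecture is true, every SIA-index lies between $1$ and $(n-1)^2$, and Theorem~\ref{thm:np} says that it is NP-hard to tell apart values within a factor $n^\varepsilon$ of the two ends of this range.

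We do not know whether a ratio $o(n^2)$ can be attained in polynomial time. Our construction also does not apply to doubly stochastic matrices or to matrices with positive diagonal. Both classes are common in consensus problems, and it would be interesting to determine the approximation exponent for each of them.

\end{document}
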